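# Overparametrization Without Regularization: Generalization of Wide ReLU Networks with Nonnegative Output Weights under Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares regression with a one-hidden-layer, bias-free ReLU network whose output weights are nonnegative. The inputs are uniform on the unit sphere of $\mathbb R^d$, the labels carry Gaussian noise, and there is no penalty, norm constraint or early stopping. For targets of bounded $L_2$ norm, we prove that every near-minimizer of the training loss, whatever its width, predicts as well as the best such network with $K$ neurons, up to a constant factor and an additive $\mathcal O(Kd\log^5 n/n)$. This holds for all $K$ up to order $n/(d\log^5n)$, with dimension-free constants and no separation condition on the neurons.

Two unregularized algorithms reach such a near-minimizer. Gradient flow with a fixed output layer does so at all late times if the width is sufficiently large. Gradient descent with squared output weights, keeping the iterate of smallest training loss, does so after polynomially many steps at every width above $n^{\mathcal O(d)}$. For nonnegative mixtures of neurons in fixed dimension, the resulting rates are minimax optimal up to logarithms and faster than those of every linear estimator.

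## 1 Introduction

The non-parametric theory of overparametrized networks suggests that noisy labels call for regularization. In the neural tangent kernel (NTK) regime [Jacot et al., 2018], Hu et al. [2021] and Suh et al. [2022] found that the prediction risk of vanilla gradient descent (GD) stays bounded away from zero when training lasts too long. With a tuned $\ell_2$ penalty, they obtained the rate $n^{-d/(2d-1)}$ over the reproducing kernel Hilbert space (RKHS) of the NTK, for shallow and deep networks respectively.

Both conclusions describe a kernel method, and this has a statistical price. A kernel method cannot learn even a single unknown neuron faster than $n^{-3/(d+2)}$, although that target has only $d$ parameters. We therefore ask:

*Can an arbitrarily wide ReLU network, trained on noisy data for an arbitrarily long time without regularization, generalize as well as a network of exactly the right size?*

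We show that it can, up to logarithmic factors, when there is one hidden layer and the output weights are nonnegative. This includes the soft committee machine, a standard model in teacher–student analysis [Saad & Solla, 1995; Safran & Shamir, 2018]. The mechanism is not benign interpolation. Near a network with $K$ neurons, any number of additional positive neurons can fit only about $Kd$ degrees of freedom of the noise.

### 1.1 Contributions

- Our main result is an oracle inequality that holds simultaneously for all widths (Theorem 3.6). Its estimation term, $Kd\log^5n/n$, counts the parameters of the comparison network and not those of the trained one.
- We prove that two unregularized algorithms reach the required training loss. Gradient flow with a fixed output layer needs a very large, data-dependent width (Theorem 3.3). GD with squared output weights needs width $n^{\mathcal O(d)}$ and polynomially many steps (Theorem 3.4).
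- The same estimator adapts to the size of a nonnegative teacher network, and to a hidden low-dimensional subspace, without knowing either (Corollary 3.7).
- For fixed $d$, after an $n$-dependent shift of the labels, it attains $n^{-d/(2d-1)}$ up to logarithms on the NTK functions with bounded coefficients. This subclass of the RKHS has the same minimax exponent as the RKHS ball.

### 1.2 Technical Comparisons with Suh et al. [2022] and Gamarnik et al. [2022]

Suh et al. [2022] keep the weights near their initialization by means of a penalty, and compare the network with kernel ridge regression. Here the weights may move arbitrarily far. We show that a whole sublevel set of the training loss generalizes, so the trajectory matters only until it enters that set. Their work covers deep networks with signed output weights, and ours does not.

The closest earlier idea is due to Gamarnik et al. [2022]. They observed that a small training error bounds the norm of nonnegative output weights, and deduced width-independent generalization bounds. A norm bound alone cannot give a parametric rate, because the norm ball is a non-parametric class (Proposition 3.2).

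Our new ingredient is Lemma B.1. It shows that a nonnegative network close to a $K$-neuron network must place its weight near those $K$ directions. The exponent in this bound, $3/2$, is exactly the one needed to control the noise. Zhou et al. [2021] proved a related localization for separated teachers. Our proof combines the tensor expansion of the risk [Ge et al., 2018] with regularized Christoffel functions [Pauwels et al., 2018] at all scales, and needs no separation.

### 1.3 Additional Related Works

Kernel interpolation in fixed dimension is inconsistent under broad conditions [Rakhlin & Zhai, 2019; Haas et al., 2023], although the latter paper restores consistency with $n$-dependent spiky kernels. Zhou et al. [2026] obtain optimal kernel rates for deep ReLU networks trained by gradient methods. Beyond kernels, Parhi & Nowak [2023] and Yang & Zhou [2024] study minimizers under a norm penalty or constraint. Akiyama & Suzuki [2023] learn a teacher with a student of the same width, using weight decay and injected noise.

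Sign constraints are known to regularize linear regression [Slawski & Hein, 2013]. Univariate convex regression obeys an oracle inequality similar to ours [Bellec, 2018], but convex least squares is suboptimal in dimension five and above [Kur et al., 2024]. Our networks are support functions of zonotopes. In that language, Gardner et al. [2006] obtained the exponent in Corollary 3.7(ii) with $d_0=d$, up to an arbitrarily small loss, for exact least squares on deterministic designs.

Theorem 3.3 uses the escape argument of Chizat & Bach [2018]. We replace their convergence hypothesis by a continuous-time version of a theorem of Güntürk & Thao [2019]. Theorem 3.4 uses the known link between squared parameters and multiplicative updates [Chizat, 2022].

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb S$ for the unit sphere of $\mathbb R^d$. The norm $\|\cdot\|_p$ and integrals in $dx$ or $d\theta$ refer to the uniform probability measure on $\mathbb S$. We put $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$, identifying a function with its values on the sample. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. Throughout, $d\ge2$ and $n\ge3$.

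## 2 Problem Formulation

### 2.1 Non-parametric Regression

We observe $y_i=f^\star(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The training loss and prediction risk of a function $f$ are
$$\mathcal L(f)=\tfrac12\|y-f\|_n^2,\qquad \mathcal R(f,f^\star)=\|f-f^\star\|_2^2 .$$

### 2.2 ReLU Network with Nonnegative Output Weights

Let $\sigma(t)=\max(t,0)$, and define
$$\mathcal C_K=\Big\{x\mapsto\sum_{j=1}^Ka_j\sigma(w_j\cdot x):\ a_j\ge0,\ w_j\in\mathbb R^d\Big\},\qquad \mathcal C=\bigcup_{K\ge1}\mathcal C_K .$$
The set $\mathcal C$ is a convex cone, with no bound on the width or the weights. Put $\mathcal L_{\min}=\inf_{\mathcal C}\mathcal L$. We consider two ways of training a network of width $m$. In both, $r=y-f$ denotes the residual vector.

***Gradient flow with a fixed output layer.*** Let $f_t(x)=m^{-1}\sum_j\sigma(w_j(t)\cdot x)$, with independent $w_j(0)\sim\mathcal N(0,I_d)$. After rescaling time by $m$, the flow is
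$$\dot w_j=\frac1n\sum_{i=1}^nr_is_{ij}x_i,\qquad s_{ij}(t)\in\partial\sigma(w_j\cdot x_i),\tag{1}$$
where $\partial\sigma(0)=[0,1]$. Our result covers every absolutely continuous solution.

***GD with squared output weights.*** Let $f_k(x)=\sum_jv_j(k)^2\sigma(w_j(k)\cdot x)$, with $v_j(0)=m^{-1/2}$ and independent $w_j(0)$ uniform on $\mathbb S$. All parameters follow
$$(v,W)\leftarrow(v,W)-\eta\nabla_{(v,W)}\mathcal L,\qquad \sigma'(0):=1.\tag{2}$$
The loss is nonsmooth and need not decrease at every step. We therefore let $\widehat f_k$ be an iterate of smallest training loss among $f_0,\dots,f_k$. This rule selects the closest fit to the noisy labels, and $k$ may be arbitrarily large.

## 3 Main Theory

### 3.1 Assumptions

**(A1)** The inputs are independent and uniform on $\mathbb S$.

**(A2)** The noises are independent $\mathcal N(0,1)$ variables, independent of the inputs, and $\|f^\star\|_2<\infty$.

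The statistical results use (A1) and (A2). The optimization theorems concern a fixed data set with inputs on $\mathbb S$. All proofs are in the Appendix.

### 3.2 Minimax Rates for Recovering $f^\star$

**Definition 3.1.** *(Target classes)*

- $\mathcal F_K=\{f\in\mathcal C_K:\|f\|_2\le1\}$.
- For $2\le d_0\le d$, the class $\mathcal V_{d_0}$ consists of the functions $f=\int\sigma(\theta\cdot x)\,d\mu(\theta)$ with $\|f\|_2\le1$, where $\mu\ge0$ is supported on the unit sphere of some $d_0$-dimensional subspace.
- $\mathcal T$ consists of the functions $\int\mathbb 1(\theta\cdot x\ge0)\,u(\theta)\cdot x\,d\theta$ with $\sup_\theta|u(\theta)|\le1$.

Allowing every square-integrable $u$ in the last formula gives the RKHS studied by Hu et al. [2021]. The following benchmarks are proved by standard methods.

**Proposition 3.2.** *The minimax expected risk is at least*

1. *$cKd/n$ over $\mathcal F_K$, if $K\le\min(d/2,\sqrt{n/d})$;*
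2. *$c_d\,n^{-\frac{d_0+2}{2d_0+1}}$ over $\mathcal V_{d_0}$, and $c_d\,n^{-\frac d{2d-1}}$ over $\mathcal T$.*

*Moreover, every estimator that is linear in $y$ has expected risk at least $c_d\,n^{-3/(d+2)}$ for some $f^\star\in\mathcal F_1$. Here $c>0$ is absolute and $c_d>0$ depends only on $d$.*

The last statement covers ridge regression and early-stopped GD with the NTK of any depth, when the tuning does not depend on the labels. See Parhi & Nowak [2023] for a similar bound.

### 3.3 Analysis of the Unregularized Training Loss

**Theorem 3.3.** *(Optimization, fixed output layer) Fix any data set, $\alpha>0$ and $\delta\in(0,1)$. There are finite $m_0$ and $T$, depending on these, such that for each $m\ge m_0$, with probability at least $1-\delta$ over the initialization, every solution of (1) satisfies*
$$\mathcal L(f_t)\le\mathcal L_{\min}+\alpha\qquad\text{for all }t\ge T.$$

The proof gives enormous values of $m_0$ and $T$, so this result is qualitative. The next one is quantitative.

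**Theorem 3.4.** *(Optimization, squared output weights) Suppose that $\|y\|_n\le Y$ with $Y\ge1$, and that $n^{-1}\sum_i\sigma(\theta\cdot x_i)\ge\kappa>0$ for all $\theta\in\mathbb S$. Put $\Gamma_0=C(Y/\kappa)^C$ for a large absolute constant $C$. Let $T\ge2$, $m\ge(\Gamma_0T)^{d+2}$ and $\eta\le1/(\Gamma_0T)$. With probability at least $1-e^{-T}$ over the initialization,*
$$\mathcal L(\widehat f_k)\le\mathcal L_{\min}+\frac{\Gamma_0\,d\log T}{T}\qquad\text{for all }k\ge T/\eta .$$

**Remark 3.5.** Under (A1) and (A2), we have $Y=\mathcal O_{\mathbb P}(1+\|f^\star\|_2)$, and $\kappa=1/(6\sqrt d)$ is admissible with probability at least $1-12\sqrt{d/n}$. Take $T=\Gamma_0n$ and $\eta=1/(\Gamma_0T)$. If $\Gamma_0$ is polynomial in $n$, the gap is $\mathcal O(d\log n/n)$ after $\Gamma_0^3n^2$ steps, at every width above $n^{\mathcal O(d)}$.

### 3.4 Analysis of the Prediction Risk

**Theorem 3.6.** *(Generalization) For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, with the following property. Let $\alpha\ge0$. With probability at least $1-\delta$, every $f\in\mathcal C$ with $\mathcal L(f)\le\mathcal L_{\min}+\alpha$ satisfies*
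$$\mathcal R(f,f^\star)\le C\inf_{1\le K\le \frac n{Cd\log^5n}}\ \inf_{g\in\mathcal C_K}\Big\{\|g-f^\star\|_2^2+\big(1+\|f^\star\|_2^2\big)\frac{Kd\log^5n}{n}+\alpha\Big\}.\tag{3}$$

One event covers all widths, all algorithms and all training times. The neurons of $g$ may be arbitrarily close together or arbitrarily small, and $K$ may exceed $d$. The proof uses only $\mathcal L(f)\le\mathcal L(g)+\alpha$ for a fixed $g$. Thus a student generalizes as soon as it fits the sample as well as its teacher does.

**Corollary 3.7.** *Let $\widehat f$ be any network in $\mathcal C$ with $\mathcal L(\widehat f)\le\mathcal L_{\min}+d\log^2n/n$, such as those given by Theorems 3.3 and 3.4. The following bounds hold uniformly over $\widehat f$ and over the target class.*

*(i) If $f^\star\in\mathcal F_K$ and $Kd\log^5n=o(n)$, then*
$$\mathcal R(\widehat f,f^\star)=\mathcal O_{\mathbb P}\big(Kd\log^5n/n\big).$$

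*(ii) If $f^\star\in\mathcal V_{d_0}$ with $d_0$ fixed and $d\log^5n=o(n)$, then*
$$\mathcal R(\widehat f,f^\star)=\mathcal O_{\mathbb P}\Big((d\log^5n/n)^{\frac{d_0+2}{2d_0+1}}\Big).$$

*(iii) Let $d$ be fixed and $f^\star\in\mathcal T$. Train on the labels $y_i+B_n$, where $B_n=C_d(n/\log^4n)^{1/(2d-1)}$ and $C_d$ is a large constant. Then*
$$\mathcal R(\widehat f-B_n,f^\star)=\mathcal O_{\mathbb P}\Big((\log^4n/n)^{\frac d{2d-1}}\Big).$$

These rates match Proposition 3.2 up to logarithms, in its range of $K$ for (i) and for fixed $d$ in (ii) and (iii). In (i) and (ii), the width and training time need only be large enough. In (iii), the shift $B_n$ is a tuning parameter.

**Remark 3.8.** Theorem 3.6 fails without the sign condition. For a generic $w\perp x_i$ and small $t>0$, the function
$$t^{-1}\big[\sigma((w+tx_i)\cdot x)-2\sigma(w\cdot x)+\sigma((w-tx_i)\cdot x)\big]$$
equals one at $x_i$ and zero at the other inputs. Its $L_2$ norm tends to zero with $t$. Signed networks can therefore interpolate any labels while staying arbitrarily close to the zero function.

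## 4 Conclusion

For one-hidden-layer ReLU networks with nonnegative output weights, excess width and excess training cost at most logarithmic factors over the parametric rate $Kd/n$. Unregularized training adapts to the size of the target in a way that no linear estimator can. We have not treated deeper networks, biases, or the full RKHS ball of the NTK. It also remains open whether the flow (1) succeeds at polynomial width in fixed dimension.

## A Preliminary Notations

For $\theta\in\mathbb S$, put $\phi_\theta(x)=\sigma(\sqrt d\,\theta\cdot x)$. For a finite signed measure $\nu$ on $\mathbb S$, put $h_\nu=\int\phi_\theta\,d\nu(\theta)$ and let $|\nu|$ be its total variation. Then $\mathcal C$ consists of the $h_\mu$ with $\mu\ge0$ finitely supported.

***Moments.*** A standard Gaussian vector $z$ can be written as $|z|x$, with $x$ uniform on $\mathbb S$ and independent of $|z|$. Jensen's inequality gives $\int\phi_\theta\,dx\ge(2\pi)^{-1/2}>1/3$ and $\|\phi_\theta\|_p\lesssim\sqrt p$ for $p\ge2$. Hence
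$$|\mu|\le3\|h_\mu\|_2\quad(\mu\ge0),\qquad\|h_\nu\|_p\lesssim\sqrt p\,|\nu|.\tag{4}$$
Similarly, if $R$ is the length of the projection of $\sqrt d\,x$ onto a plane, then $\mathbb ER^{2p}\le2^pp!$ for integers $p\ge1$.

***Tensor expansion.*** With $t=\theta\cdot\theta'$, the arc-cosine formula reads
$$\int\phi_\theta\phi_{\theta'}\,dx=\frac t4+\frac1{2\pi}\big(\sqrt{1-t^2}+t\arcsin t\big).$$
Its second derivative is $(2\pi)^{-1}(1-t^2)^{-1/2}$. All its Taylor coefficients are therefore nonnegative, and that of $t^{2j}$ has order $j^{-5/2}$ for $j\ge1$. Define $S_j=\int\theta^{\otimes j}(\theta^{\otimes j})^\top d\nu$. Since $\|S_j\|_F^2=\iint(\theta\cdot\theta')^{2j}d\nu\,d\nu$, we obtain
$$\nu(\mathbb S)^2+\sum_{j\ge1}j^{-5/2}\|S_j\|_F^2\lesssim\|h_\nu\|_2^2.\tag{5}$$

***Distance to a network.*** Fix a set $\mathcal A$ of $K$ unit vectors, and put
$$D(\theta)=\min_{a\in\mathcal A}\sqrt{1-(a\cdot\theta)^2},\qquad\zeta=\frac{d\log n}n,\qquad\gamma^2=\frac{Kd\log^4n}n .$$
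The function $D$ is the distance to the nearest line through a point of $\mathcal A$, so it is 1-Lipschitz. Wherever these symbols appear, we assume $\gamma\le1$.

## B Useful Lemmas

**Lemma B.1.** *Let $\mu,\mu'\ge0$, with $\mu'$ supported on $\mathcal A$, and let $\nu=\mu-\mu'$. Then*
$$\int D^{3/2}d\mu\lesssim\sqrt{K\log^3n}\;\|h_\nu\|_2+n^{-2}(|\mu|+|\mu'|).$$

*Proof.* Let $\lambda=n^{-3}$. For each $j\ge1$, write $\psi(\theta)=\theta^{\otimes j}$, a unit vector, and define
$$\Sigma=\sum_{a\in\mathcal A}\psi(a)\psi(a)^\top,\qquad B=\Sigma(\Sigma+\lambda I)^{-1},\qquad P_j(\theta)=1-\psi(\theta)^\top B\,\psi(\theta).$$
We have $0\preceq B\preceq I$ and $\operatorname{rank}B\le K$. Thus $P_j\ge0$ and $\|B\|_F\le\sqrt K$. For $a\in\mathcal A$, the inequality $\Sigma\succeq\psi(a)\psi(a)^\top$ gives
$$P_j(a)=\lambda\,\psi(a)^\top(\Sigma+\lambda I)^{-1}\psi(a)\le\lambda .$$
Consequently,
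$$\int P_j\,d\mu=\nu(\mathbb S)-\operatorname{Tr}(BS_j)+\int P_j\,d\mu'\le|\nu(\mathbb S)|+\sqrt K\|S_j\|_F+\lambda|\mu'|.\tag{6}$$

In the other direction, $B\preceq\Sigma/\lambda$ gives $P_j(\theta)\ge1-Kn^3e^{-jD(\theta)^2}$. Since $K\le n$, we have $P_j(\theta)\ge1/2$ whenever $jD(\theta)^2\ge5\log n$.

If $D(\theta)^2\ge20n^{-4}\log n$, put $j_0=\lceil5\log n/D(\theta)^2\rceil$. Then $2j_0\le n^4$, and $\sum_{j=j_0}^{2j_0}j^{-7/4}P_j(\theta)\gtrsim j_0^{-3/4}$. Including the remaining values of $\theta$, we get
$$D(\theta)^{3/2}\lesssim(\log n)^{3/4}\Big(\sum_{j\le n^4}j^{-7/4}P_j(\theta)+n^{-3}\Big).$$
Integrate against $\mu$ and apply (6). The claim follows because Cauchy–Schwarz and (5) give
$$\sum_{j\le n^4}j^{-7/4}\|S_j\|_F\le\Big(\sum_{j\le n^4}\frac1j\Big)^{1/2}\Big(\sum_jj^{-5/2}\|S_j\|_F^2\Big)^{1/2}\lesssim\sqrt{\log n}\,\|h_\nu\|_2.\qquad\square$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(\mathbb 1(a\cdot x_i>0)\,u\cdot x_i)_{i\le n}$, for $a\in\pm\mathcal A$ and $u\in\mathbb R^d$. Its rank is at most $2Kd$.

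**Lemma B.2.** *Let $\xi$ have independent standard Gaussian or Rademacher entries, independent of the inputs. Put $Z(\theta)=\langle(I-\Pi)\xi,\phi_\theta\rangle_n$. Then $Z$ vanishes on $\mathcal A$, and*
$$A:=\sup_{\theta\in\mathbb S}\frac{|Z(\theta)|}{D(\theta)^{3/2}+\zeta^{3/2}}\qquad\text{satisfies}\qquad\mathbb EA\lesssim\sqrt\zeta .$$

*Proof.* For $\theta\in\pm\mathcal A$, the vector of values of $\phi_\theta$ lies in the range of $\Pi$, so $Z(\theta)=0$. Fix any other $\theta$, and write $D=D(\theta)$. Choose $a\in\pm\mathcal A$ at angle $\vartheta\le\pi/2$ from $\theta$, with $\sin\vartheta=D$. Then $Z(\theta)=\langle\xi,(I-\Pi)q\rangle_n$, where
$$q(x)=\phi_\theta(x)-\sqrt d\,\mathbb 1(a\cdot x>0)\,\theta\cdot x .$$

Almost surely, $q$ vanishes unless $a\cdot x$ and $\theta\cdot x$ have opposite signs. This event has probability $\vartheta/\pi\le D$. It is independent of the length $R$ of the projection of $\sqrt d\,x$ onto $\operatorname{span}(a,\theta)$, and on it $|q|\le DR$. Thus $\mathbb Eq^{2p}\le D^{2p+1}2^pp!$. Conditioning first on the inputs, we obtain for $|t|\le1/(2D)$
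$$\mathbb Ee^{tnZ(\theta)}\le\big(\mathbb Ee^{t^2q^2/2}\big)^n\le\Big(1+D\sum_{p\ge1}(tD)^{2p}\Big)^n\le e^{2nt^2D^3}.$$

Take $|t|=\frac12\sqrt\zeta/(D^{3/2}+\zeta^{3/2})$. This is admissible because $D\sqrt\zeta\le D^{3/2}+\zeta^{3/2}$, and the right side is then at most $e^{n\zeta/2}$.

Choose an $n^{-3}$-net of $\mathbb S$ whose log-cardinality is $\mathcal O(n\zeta)$. By the exponential moment bound, the expected maximum over the net of the ratio defining $A$ is $\mathcal O(n\zeta/(n\sqrt\zeta))=\mathcal O(\sqrt\zeta)$. Passing to the nearest net point changes the denominator by a bounded factor. It changes $Z$ by at most $\sqrt d\,n^{-3}\|\xi\|_n\le\zeta^2\|\xi\|_n$. $\square$

**Lemma B.3.** *Let $\mathcal B\subset\mathbb R^n$ be a finite set of unit vectors, and let $P_{\mathcal B}$ be the projection onto their span. There is $\Lambda<\infty$, depending only on $\mathcal B$, such that for all bounded measurable $c_b\ge0$, every solution of*
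$$\dot r=-\sum_{b\in\mathcal B}c_b(t)(b\cdot r)\,b$$
*satisfies $\int_s^\infty|\dot r|\,dt\le\Lambda|P_{\mathcal B}r(s)|$ for all $s$.*

*Proof.* We use induction on $N=|\mathcal B|$, the empty case being trivial. Let $\Lambda'\ge1$ work for all proper subsets. Choose $H\ge1$ such that $|P_Sz|\le H\max_{b\in S}|b\cdot z|$ for all nonempty $S\subseteq\mathcal B$ and all $z$. Put $\epsilon=1/(4\Lambda'H)$. We may assume $r=P_{\mathcal B}r$.

Suppose $r(s)\ne0$. One of the $N$ numbers $|b\cdot r(s)|$ is at least $|r(s)|/H$. By the pigeonhole principle, there is $\ell$ with $\epsilon^N|r(s)|/H\le\ell\le|r(s)|/H$ such that none of these numbers lies in $[\epsilon\ell,\ell)$. The set $S=\{b:|b\cdot r(s)|<\epsilon\ell\}$ is a proper subset of $\mathcal B$, and $|P_Sr(s)|\le\ell/(4\Lambda')$.

If the remaining length is at most $\ell/2$, stop. Otherwise let $s'$ be a time at which the length travelled since $s$ equals $\ell/2$. On $[s,s']$, we have $|b\cdot r|\ge\ell/2$ for $b\notin S$. Put $E=\int_s^{s'}\sum_{b\notin S}c_b|b\cdot r|\,dt$.

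Treat the terms with $b\notin S$ as a forcing of the linear system generated by $S$. Duhamel's formula and the induction hypothesis give
$$\ell/2\le\Lambda'|P_Sr(s)|+(\Lambda'+1)E\le\ell/4+2\Lambda'E .$$
Therefore $|r(s)|^2-|r(s')|^2\ge\ell E\ge\ell^2/(8\Lambda')$. Each such stage has length at most $|r(s)|/2$ and shrinks $|r|$ by a fixed factor. Summing the geometric series proves the lemma. If the stages accumulate at a finite time, then $r=0$ from that time on. $\square$

## C Proof of Theorem 3.3

Choose $g=\sum_lc_l\sigma(\theta_l\cdot x)\in\mathcal C$, with unit $\theta_l$, such that $\mathcal L(g)\le\mathcal L_{\min}+\alpha/2$. Put
$$B=1+\sum_lc_l,\qquad\rho=\|y\|_n+\sqrt{2d},\qquad a=\frac\alpha{4B},\qquad\beta=\min\Big(\frac a4,\frac\alpha{24\rho}\Big).$$
We work on the event $m^{-1}\sum_j|w_j(0)|^2\le2d$. Define $G_t(w)=n^{-1}\sum_ir_i(t)\sigma(w\cdot x_i)$.

***Step 1. The residual has bounded length.*** For almost every $t$, the equality $w_j\cdot x_i=0$ implies $\dot w_j\cdot x_i=0$. The chain rule therefore holds for every choice of $s_{ij}$, and
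$$\dot{\mathcal L}=-\frac1m\sum_j|\dot w_j|^2,\qquad w_j\cdot\dot w_j=G_t(w_j).\tag{7}$$
In particular, $\|r\|_n\le\rho$, $|\dot w_j|\le\rho$, and $G_t$ is $\rho$-Lipschitz.

For a sign pattern $\omega\in\{-,0,+\}^n$, let $Q_\omega$ project onto the orthogonal complement of $\{x_i:\omega_i=0\}$. Let $A_\omega$ have rows $\mathbb 1(\omega_i=+)(Q_\omega x_i)^\top$. A neuron with pattern $\omega$ satisfies $\dot w_j=Q_\omega\dot w_j=A_\omega^\top r/n$ almost everywhere. Hence
$$\dot r=-\frac1n\sum_\omega p_\omega(t)A_\omega A_\omega^\top r,$$
where $p_\omega(t)$ is the fraction of neurons with that pattern. Apply Lemma B.3 to the normalized nonzero columns of the matrices $A_\omega$. It gives $\int_0^\infty\|\dot r\|_n\,dt\le\Lambda\rho$, with $\Lambda$ independent of $m$. Put $J=\lfloor\Lambda\rho/\beta\rfloor+1$.

***Step 2. Choice of the width and time.*** Start from $T_0=0$. Given $T_i$, let $R_i=1+16\rho^2T_i/a$, and let $p_i>0$ be half the Gaussian measure of a sector
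$$\big\{w:\ |w|\ge R_i,\ \big|w/|w|-\theta\big|\le a/(16\rho)\big\}.$$
Set
$$T_{i+1}=T_i+\max\Big\{\frac{2\rho^2}{p_ia^2},\ \frac{8(2d+\rho^2T_i^2)}\alpha\Big\},\qquad T=T_J+1 .$$

Apply the law of large numbers to a finite $a/(16\rho)$-net of directions. For all large $m$, with probability at least $1-\delta$, the second-moment event holds together with the following. For every $i\le J$ and $\theta\in\mathbb S$, at least $p_im$ initial neurons have norm at least $R_i$ and direction within $a/(8\rho)$ of $\theta$.

***Step 3. Concluding the proof.*** Suppose that $\mathcal L(f_t)>\mathcal L(g)+\alpha/2$ on $[0,T]$. Choose $0=t_0\le\dots\le t_J=T$ so that $\int_{t_i}^{t_{i+1}}\|\dot r\|_n\,dt\le\beta$. We prove by induction that $t_i\le T_i$, which contradicts $t_J=T$.

By convexity of the loss, $\langle r,g-f\rangle_n>\alpha/2$ at time $t_i$. One of two cases therefore occurs.

*Case 1: $\langle r,f\rangle_n\le-\alpha/4$ at time $t_i$.* Since $f=y-r$, this quantity changes by at most $3\rho\beta\le\alpha/8$ on $[t_i,t_{i+1}]$. By (7), it is the derivative of $(2m)^{-1}\sum_j|w_j|^2$. That sum is nonnegative and is at most $2d+\rho^2T_i^2$ at time $t_i$. Thus $t_{i+1}\le T_{i+1}$.

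*Case 2: $G_{t_i}(\theta)\ge a$ for some $\theta\in\mathbb S$.* Then $a\le\rho$. The neurons supplied by Step 2 have moved by at most $\rho T_i$, so their directions have changed by at most $2\rho T_i/R_i\le a/(8\rho)$. For each of them, $u=G_t(w_j)/|w_j|$ is at least $3a/4$ at time $t_i$.

By (7), $\frac d{dt}|w_j|=u$, so $|\dot w_j|\ge|u|$. It follows that
$$\dot u\ge\frac{|\dot w_j|^2-u^2}{|w_j|}-\|\dot r\|_n\ge-\|\dot r\|_n .$$
Thus $u\ge a/2$ throughout the interval, and $w_j$ stays away from zero. Now (7) gives $\dot{\mathcal L}\le-p_ia^2/4$. Since $\mathcal L\le\rho^2/2$, we again get $t_{i+1}\le T_{i+1}$.

The loss therefore reaches $\mathcal L_{\min}+\alpha$ by time $T$, and it never increases. $\square$

## D Proof of Theorem 3.4

Here $\Gamma$ denotes quantities of the form $C'(Y/\kappa)^{C'}$, with absolute $C'$, that do not depend on $\Gamma_0$. We take $\Gamma_0$ large compared with all of them. Write $a_j=v_j^2$, $s=\sum_ja_j$ and $k_0=\lceil T/\eta\rceil$, and define $G_k$ as in Appendix C. The update (2) is
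$$a_j\leftarrow a_j\big(1+2\eta G_k(w_j)\big)^2,\qquad w_j\leftarrow w_j+\eta a_jz_j,$$
where $|z_j|\le\|r\|_n$ and $z_j\cdot w_j=G_k(w_j)$.

***Step 1. Boundedness.*** We show by induction that, for $k\le k_0$,
$$s\le4Y/\kappa,\qquad\big||w_j|^2-a_j/2-1\big|\le3/4\quad\text{for all }j.$$
These bounds imply $1/2\le|w_j|\le\Gamma$ and $\|r\|_n\le\Gamma$.

The first-order changes of $|w_j|^2$ and $a_j/2$ agree, so their difference changes by at most $\Gamma\eta^2$ per step. The initial deviation is $1/(2m)$, and $\Gamma\eta^2k_0\le1/4$. This preserves the second bound.

For the first bound, note that
$$\big|s(k+1)-s(k)-4\eta\langle r,f_k\rangle_n\big|\le\Gamma\eta^2.\tag{8}$$
If $s\ge3Y/\kappa$, then $\|f_k\|_n\ge\kappa s/2\ge3Y/2$. Hence $\langle r,f_k\rangle_n\le-3/4$, and $s$ decreases. Otherwise $s$ increases by at most $\Gamma\eta\le Y/\kappa$.

***Step 2. Every direction is tested.*** The sphere has a $1/(2T)$-net of size at most $(5T)^d$, so each cap of that radius has measure at least $(5T)^{-d}$. By Chernoff's inequality, with probability at least $1-e^{-T}$, every cap of radius $1/T$ contains at least $N_0=m(5T)^{-d}/2$ initial neurons.

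Up to step $k_0$, the distances travelled by all the $w_j$ sum to at most $\Gamma T$. So at most $\Gamma T^2\le N_0/2$ neurons travel farther than $1/T$. For each $\theta$, at least $N_0/2$ neurons therefore stay within $2/T$ of $\theta$. One of them has $a_j(k_0)\le2s(k_0)/N_0\le\Gamma(5T)^da_j(0)$.

Take logarithms in the update of this $a_j$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Since $G_k$ is $\Gamma$-Lipschitz,
$$\frac1{k_0}\sum_{k<k_0}G_k(\theta)\le\frac{\Gamma d\log T}T\qquad\text{for every }\theta\in\mathbb S.\tag{9}$$

***Step 3. Concluding the proof.*** Let $g=\sum_lc_l\sigma(\theta_l\cdot x)\in\mathcal C$, with unit $\theta_l$, satisfy $\mathcal L(g)\le\mathcal L(0)$. Then $\kappa\sum_lc_l\le\|g\|_n\le2Y$. Summing (8) gives $k_0^{-1}\sum_{k<k_0}\langle r,f_k\rangle_n\ge-\Gamma/T$. Average the inequality $\mathcal L(f_k)-\mathcal L(g)\le\langle r,g-f_k\rangle_n$ over $k<k_0$, apply (9), and take the infimum over $g$. $\square$

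For Remark 3.5, symmetrization and contraction give $\mathbb E\sup_{|\theta|\le1}\big(\int\phi_\theta\,dx-\langle1,\phi_\theta\rangle_n\big)\le2\sqrt{d/n}$. Now use $\int\phi_\theta\,dx\ge1/3$ on $\mathbb S$ and Markov's inequality.

## E Proof of Theorem 3.6

We first prove a version with a free truncation level, which is also needed for Corollary 3.7(iii).

**Proposition E.1.** *Let $g\in\mathcal C_K$, $\gamma\le1$, $\tau>0$ and $b\ge1$. Put $M=\|g\|_2+\tau$ and $\mathcal H=\{f-g:f\in\mathcal C,\ \|f-g\|_2\le\tau\}$. Suppose that*
$$\sup_{h\in\mathcal H}\int(h^2-b^2)_+dx\le\frac{\tau^2}4,\qquad\tau^2\ge C_1\big(\|g-f^\star\|_2^2+b^2\gamma^2+bM\gamma^4+\alpha\big),\tag{10}$$
*where $C_1$ is a large constant depending only on $\delta$. With probability at least $1-\delta$, every $f\in\mathcal C$ with $\mathcal L(f)\le\mathcal L(g)+\alpha$ satisfies $\|f-g\|_2\le\tau$.*

*Proof.* Write $g=h_{\mu'}$, with $\mu'\ge0$ supported on a set $\mathcal A$ of $K$ unit vectors.

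***Step 1. Control of the noise.*** Let $h=h_\mu-g\in\mathcal H$. By (4), $|\mu|+|\mu'|\le6M$. Lemmas B.2 and B.1 give
$$\langle\xi,h\rangle_n=\langle\Pi\xi,h\rangle_n+\int Z\,d\mu\le\|\Pi\xi\|_n\|h\|_n+CA\Big(\tau\sqrt{K\log^3n}+\zeta^{3/2}M\Big).$$
We have $\mathbb E\|\Pi\xi\|_n^2\le2Kd/n$, $\mathbb EA\lesssim\sqrt\zeta$ and $\zeta\le\gamma^2$. Hence, for every $\beta>0$,
$$\mathbb E\sup_{h\in\mathcal H}\big[\beta\langle\xi,h\rangle_n-\|h\|_n^2\big]\lesssim\beta^2\gamma^2+\beta\gamma\tau+\beta M\gamma^4.\tag{11}$$

***Step 2. From the sample to the population.*** Let $\chi(t)=\min(t^2,b^2)$, which is $2b$-Lipschitz. Define
$$U=\sup_{h\in\mathcal H}\Big[\int\chi(h)\,dx-\langle1,\chi(h)\rangle_n-\tfrac14\|h\|_2^2-\tfrac14\|h\|_n^2\Big].$$
As in Liang et al. [2015], replace both population terms by averages over an independent sample, using Jensen's inequality. The two quadratic terms together are invariant under exchanges between the samples. Symmetrization with Rademacher signs $\xi$ therefore gives
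$$\mathbb EU\le2\,\mathbb E\sup_{h\in\mathcal H}\big[\langle\xi,\chi(h)\rangle_n-\tfrac14\|h\|_n^2\big]\le2\,\mathbb E\sup_{h\in\mathcal H}\big[2b\langle\xi,h\rangle_n-\tfrac14\|h\|_n^2\big].$$
The second inequality is the contraction principle, which allows an additive term independent of the signs [Meir & Zhang, 2003]. Thus (11) bounds $\mathbb EU$, with $\beta=8b$.

By the first condition in (10), every $h\in\mathcal H$ with $\|h\|_2=\tau$ satisfies
$$\tfrac54\|h\|_n^2\ge\tfrac12\tau^2-U.\tag{12}$$

***Step 3. Localization.*** Suppose that some $f\in\mathcal C$ has $\mathcal L(f)\le\mathcal L(g)+\alpha$ and $\|f-g\|_2>\tau$. Both $\mathcal C$ and $\mathcal L$ are convex. So there is $h\in\mathcal H$ with $\|h\|_2=\tau$ and
$$\alpha\ge\mathcal L(g+h)-\mathcal L(g)\ge\tfrac14\|h\|_n^2-\langle\varepsilon,h\rangle_n-\|g-f^\star\|_n^2 .$$
Put $V=\sup_{h\in\mathcal H}[8\langle\varepsilon,h\rangle_n-\|h\|_n^2]$. Combining the last display with (12) yields
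$$\tfrac12\tau^2\le U+\tfrac54\big(V+8\|g-f^\star\|_n^2+8\alpha\big).$$
The right side is nonnegative because $0\in\mathcal H$. By (10) and (11), its expectation is $\mathcal O(\tau^2/\sqrt{C_1})$. Markov's inequality proves the proposition. $\square$

***Step 4. Concluding the proof of the theorem.*** Choose $K$ and $g$ attaining the infimum in (3) within a factor of two. Put
$$\tau^2=C_2\big(\|g-f^\star\|_2^2+(1+\|g\|_2^2)\gamma^2\log n+\alpha\big).$$
Take $p=2\log n$ and $b=\max(1,C_3M\sqrt p)$. By (4), a large absolute $C_3$ ensures $\|h\|_p\le b/e$ on $\mathcal H$. Hence
$$\int(h^2-b^2)_+dx\le b^2\|h/b\|_p^p\le b^2/n^2 .$$
Moreover, $bM\gamma^4\le b^2\gamma^2\lesssim(1+\|g\|_2^2+\tau^2)\gamma^2\log n$.

Both conditions in (10) therefore hold once $C_2$ is large and $\gamma^2\log n$ is small, in terms of $\delta$ alone. The range of $K$ in (3) guarantees the latter. Finally, $\mathcal L_{\min}\le\mathcal L(g)$ and $\|g\|_2\le\|f^\star\|_2+\|g-f^\star\|_2$, so Proposition E.1 gives (3). $\square$

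## F Proof of Corollary 3.7

Part (i) is Theorem 3.6 with $g=f^\star$.

***Step 1. Approximation within the cone.*** Let $\mu\ge0$ be a measure on the unit sphere of $\mathbb R^{d_0}$. By Theorem 1 of Siegel [2023], there are $K$ unit vectors $\theta_l$ and weights $a_l\ge0$ such that
$$\sup_{|x|=1}\Big|\int|\theta\cdot x|\,d\mu-\sum_la_l|\theta_l\cdot x|\Big|\le\epsilon:=C_{d_0}|\mu|K^{-\frac{d_0+2}{2(d_0-1)}}.$$
The vector $z=\int\theta\,d\mu$ then satisfies $z\cdot x\le\sum_la_l|\theta_l\cdot x|+\epsilon|x|$ for all $x$. By convex separation, it is within $\epsilon$ of $\sum_lt_la_l\theta_l$ for some $t_l\in[-1,1]$. Since $\sigma(t)=(|t|+t)/2$, the network
$$g=\sum_la_l\Big(\frac{1+t_l}2\phi_{\theta_l}+\frac{1-t_l}2\phi_{-\theta_l}\Big)\in\mathcal C_{2K}\qquad\text{satisfies}\qquad\|g-h_\mu\|_2\le\sqrt{d_0}\,\epsilon.\tag{13}$$
This remains true when $\mathbb R^{d_0}$ is a subspace of $\mathbb R^d$, because the projection of $\sqrt d\,x$ onto it has mean square $d_0$.

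For (ii), we have $|\mu|\le3$ by (4). Apply (3) with $K\asymp(n/(d\log^5n))^{(d_0-1)/(2d_0+1)}$.

***Step 2. The class $\mathcal T$.*** From here on, constants may depend on $d$. Let $N=\lceil(n/\log^4n)^{1/(2d-1)}\rceil$. We use two standard facts.

- For bounded $u$, there is a spherical polynomial $u_N$ of degree at most $2N$ such that $\|u_N\|_\infty\lesssim\|u\|_\infty$ and $u-u_N$ has no harmonics of degree at most $N$ [Dai & Xu, 2013, §2.6]. Bernstein's inequality gives $\|\nabla u_N\|_\infty\lesssim N\|u\|_\infty$.
- The kernel $\mathbb 1(\theta\cdot x\ge0)$ acts on harmonics of degree $k\ge1$ by a multiplier of size $\mathcal O(k^{-d/2})$ [Bach, 2017, Appendix D].

Replace $u$ by $u_N$, coordinate by coordinate, in the formula for $f^\star$. The resulting function $f_N$ satisfies $\|f_N-f^\star\|_2\lesssim N^{-d/2}$. Let $u_N^{\rm tan}$ be the tangential part of $u_N$. Integration by parts on $\mathbb S$ gives
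$$f_N(x)=\int\sigma(\theta\cdot x)\big(u_N\cdot\theta-\operatorname{div}u_N^{\rm tan}\big)\,d\theta.\tag{14}$$
The density in (14) is $\mathcal O(N)$, and a positive constant function has a positive constant density. For large $C_d$, it follows that $f_N+B_n=h_\mu$ with $\mu\ge0$ and $|\mu|\lesssim N$.

Apply (13) with $d_0=d$ and $K=N^{d-1}$. It gives a network $g$ with
$$\|g-f^\star-B_n\|_2^2\lesssim N^{-d},\qquad\gamma^2\asymp N^{-d}.$$
In Proposition E.1, take the target $f^\star+B_n$, $b=1$ and $\tau^2=CN^{-d}$. Then $M\lesssim N$ for large $n$, and the second condition in (10) holds for large $C$.

Every $h\in\mathcal H$ has supremum and Lipschitz constant $\mathcal O(M)$. Integrating over a cap around a maximum of $|h|$ gives $\|h\|_\infty^{d+1}\lesssim\tau^2M^{d-1}\to0$. Thus $\|h\|_\infty\le1$ for large $n$, and the first condition holds too. $\square$

## G Proof of Proposition 3.2

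We use Assouad's lemma in the following form [Tsybakov, 2009, §2.7]. Suppose a family indexed by $\{\pm1\}^J$ has squared $L_2$ distances at least a constant times the Hamming distance divided by $n$. Suppose also that neighboring members are at squared distance $\mathcal O(1/n)$. Then the minimax risk is $\Omega(J/n)$.

***The class $\mathcal F_K$.*** Put $t=K/\sqrt n$ and $w_l=e_l+t\omega_l$, where $\omega_l$ has signs in its last $d-K$ coordinates and zeros elsewhere. All the $w_l$ have the same norm, at most $\sqrt2$. Hence $f_\omega=K^{-1}\sum_{l\le K}\sigma(\sqrt d\,w_l\cdot x)$ belongs to $\mathcal F_K$.

Neighbors are at squared distance at most $4/n$. The off-diagonal block of the matrix $S_1$ of $f_\omega$ has entries $t\omega_{li}/(K|w_l|)$, so (5) gives the required lower bound on distances. Here $J=K(d-K)\ge Kd/2$, and all constants are absolute.

***The classes $\mathcal V_{d_0}$ and $\mathcal T$.*** Constants may now depend on $d$. Put $s=(d+2)/2$. The kernel $\phi_\theta(x)$ acts on harmonics of even degree $k$ by a multiplier $\lambda_k$ with $|\lambda_k|\asymp(1+k)^{-s}$ [Bach, 2017, Appendix D].

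Take $J\asymp N^{d-1}$ even smooth bumps $\psi_j$ of height one, rescaled to disjoint antipodal pairs of caps of radius $1/N$. With $\Delta$ the spherical Laplacian, put $p_\omega=N^{-2d}\Delta^d\sum_j\omega_j\psi_j$ for $\omega\in\mathbb R^J$. Disjointness of the supports gives
$$\|p_\omega\|_2^2\asymp N^{1-d}|\omega|^2,\qquad\|p_\omega\|_{H^{\pm2d}}\lesssim N^{\pm2d}\|p_\omega\|_2 ,$$
where $H^t$ is the Sobolev space of order $t$ on $\mathbb S$. Log-convexity of the Sobolev norms in $t$ yields $\|p_\omega\|_{H^{-s}}\asymp N^{-s}\|p_\omega\|_2$. Therefore
$$\|h_{p_\omega d\theta}\|_2^2\asymp N^{-(2d+1)}|\omega|^2 .$$

For sign vectors $\omega$, the densities $c(C+p_\omega)$ define members of $\mathcal V_d$ when $C$ is large and $c$ is small. Taking $N\asymp n^{1/(2d+1)}$ gives the claimed bound. The same construction within a $d_0$-dimensional subspace treats $\mathcal V_{d_0}$, since the inner products of the $\phi_\theta$ do not depend on the ambient dimension.

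For $\mathcal T$, the tangent field $u=-cN^{1-2d}\nabla\Delta^{d-1}\sum_j\omega_j\psi_j$ is bounded by one. By (14), it represents the density $cNp_\omega$. Take $N\asymp n^{1/(2d-1)}$.

***Linear estimators.*** Let $f^\star=\phi_\theta$, with $\theta$ uniform on $\mathbb S$. Let $H$ be a normalized harmonic of even degree $k$, and put $\mathbf H=(H(x_i))_{i\le n}$. Given the inputs, the estimated coefficient of $H$ has the form $a\cdot y$.

By Bessel's inequality in $\theta$, its mean squared error over $\theta$ and the noise is at least
$$\lambda_k^2(1-a\cdot\mathbf H)^2+|a|^2\ge\frac{\lambda_k^2}{1+\lambda_k^2|\mathbf H|^2}.$$
By Jensen's inequality, the expectation over the inputs is at least $\lambda_k^2/(1+n\lambda_k^2)$. Sum over the even degrees up to $n^{1/(d+2)}$. There are $\Omega(n^{(d-1)/(d+2)})$ orthonormal harmonics of these degrees, and each contributes $\Omega(1/n)$. The average risk is therefore $\Omega(n^{-3/(d+2)})$. $\square$
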